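# EXACT FORMS OF A CSÁKI–FISCHER INEQUALITY FOR CORRELATIONS OF EVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau$ denote the supremum of the correlations between indicator functions from two $\sigma$-fields. R.C. Bradley showed that for two independent pairs of $\sigma$-fields, the $\tau$ coefficient of the joins is at most the larger of $\tau$ for the first pair and the $\psi$-mixing coefficient of the second. He asked whether the maximal correlation $\rho$ can take the place of $\psi$. It is shown here that it can, and that for no second pair does a smaller number work against all first pairs. Bounds involving only $\tau$ are also proved. If $\tau\le t$ for each pair, then $\tau\le(\coth 1)\,t$ for the joins of two pairs. As $t\to0$, the best possible bound is asymptotic to $(\pi^2/8)\,t$ for two pairs, and to $(2/\pi)\,t\log(1/t)$ for countably many. Finally, equality in R. Peyre's inequality $\rho\le\tau(1-\log\tau)$ is shown to be attained for every value of $\tau$ in $(0,1)$.

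## 1. Introduction

Many constructions in the theory of strong mixing conditions are assembled from independent pieces, and one needs to bound the dependence in the whole by the dependence in the pieces. For the maximal correlation coefficient, a theorem of Csáki and Fischer [6] does this with no loss. Bradley [3] treated the same problem for the coefficient based on correlations of events. This paper gives the best possible form of his inequality, and estimates the loss when only correlations of events are controlled.

Throughout, all $\sigma$-fields are sub-$\sigma$-fields of a probability space $(\Omega,\mathcal F,P)$, which may be enlarged when necessary. Indicator functions are written $I_A$ or $I(A)$, and $\|\cdot\|$ is the $L^2$ norm. For $p\in[0,1]$, put
$$\phi(p):=[p(1-p)]^{1/2}.$$
For $\sigma$-fields $\mathcal A$ and $\mathcal B$, with $0/0:=0$, put
$$\psi(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}\frac{|P(A\cap B)-P(A)P(B)|}{P(A)P(B)},\tag{1.1}$$
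$$\tau(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}\frac{|P(A\cap B)-P(A)P(B)|}{\phi(P(A))\,\phi(P(B))},\tag{1.2}$$
$$\rho(\mathcal A,\mathcal B):=\sup_{X\in L^2(\mathcal A),\,Y\in L^2(\mathcal B)}|\operatorname{Corr}(X,Y)|.\tag{1.3}$$
The fraction in (1.2) is $|\operatorname{Corr}(I_A,I_B)|$. One always has $\tau\le\rho\le\psi$; see [2, Vol. 1, Proposition 3.11].

Bounds for $\rho$ in terms of $\tau$ involve the functions
$$\Lambda_0(t):=t(1-\log t)^{1/2}\quad\text{and}\quad\Lambda(t):=t(1-\log t).$$
Both vanish at $0$ and increase on $[0,1]$. The first result below is due to Bradley and Bryc, and the second to Peyre.

**Theorem 1** ([4, Theorem 4.3]). *If $\mathcal A$ is generated by a single event, then $\rho(\mathcal A,\mathcal B)\le\Lambda_0(\tau(\mathcal A,\mathcal B))$.*

**Theorem 2** ([12, Theorems 3.1 and 4.1]). (I) *For all $\mathcal A$ and $\mathcal B$,*
$$\rho(\mathcal A,\mathcal B)\le\Lambda(\tau(\mathcal A,\mathcal B)).\tag{1.4}$$
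(II) *If $0<t<1$ and $r<\Lambda(t)$, then some pair of $\sigma$-fields has $\tau\le t$ and $\rho>r$.*

Finitely or countably many pairs $(\mathcal A_k,\mathcal B_k)$ will be called *independent pairs* if the $\sigma$-fields $\mathcal A_k\vee\mathcal B_k$ are independent. In that case $\psi_k,\tau_k,\rho_k$ denote the coefficients of the $k$th pair, and
$$\tau_*:=\tau\Bigl(\bigvee_k\mathcal A_k,\ \bigvee_k\mathcal B_k\Bigr),\qquad\rho_*:=\rho\Bigl(\bigvee_k\mathcal A_k,\ \bigvee_k\mathcal B_k\Bigr).$$
In this notation, the theorems of Csáki and Fischer and of Bradley are as follows.

**Theorem 3** ([6, Theorem 6.2]; see also [14]). *For independent pairs, $\rho_*=\sup_k\rho_k$.*

**Theorem 4** ([3, Theorem 4]). *For two independent pairs, $\tau_*\le\max\{\tau_1,\psi_2\}$.*

Bradley [3, Theorem 6] showed that Theorem 4 becomes false with $\tau_2$ in place of $\psi_2$. He left open whether it holds with $\rho_2$. More recently, Drach, Berg, Ordentlich and Shayevitz [7], who call $\tau$ the "binary maximal correlation", bounded $\tau_*$ for identically distributed pairs. Their bounds are expressed through the singular values and singular functions of the common joint law.

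Here is the main result. Its first part answers Bradley's question.

**Theorem 5.** *Suppose $(\mathcal A_1,\mathcal B_1)$ and $(\mathcal A_2,\mathcal B_2)$ are independent pairs.*

(I) *One has*
$$\tau_*\le\max\{\tau_1,\rho_2\}.\tag{1.5}$$

(II) *If $s$ and $t$ are positive numbers with $\tau_1\le s$ and $\tau_2\le t$, then*
$$\tau_*\le s\coth(s/t).\tag{1.6}$$
*In particular, $\tau_*\le(\coth1)\max\{\tau_1,\tau_2\}$, where $\coth 1=1.313\ldots$.*

Theorem 5 is proved in Section 2. Part (I) implies Theorem 4 and can be much stronger. For a bivariate normal second pair with correlation $r\ne0$, one has $\rho_2=|r|$ but $\psi_2=\infty$.

For countably many independent pairs, Theorem 5 gives
$$\tau_*\le\max\Bigl\{\tau_1,\ \sup_{k\ge2}\rho_k\Bigr\}\quad\text{and}\quad\tau_*^2\le\sum_k\tau_k^2.\tag{1.7}$$
The first inequality follows from (1.5) and Theorem 3. The second follows from (1.6), the inequality $x\coth x\le(1+x^2)^{1/2}$, induction, and the approximation in Step 1 of Section 2.

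The next theorem, proved in Section 3, is a converse of (1.5).

**Theorem 6.** *For each $t\in(0,1)$ there is a probability law on $(0,1)^2$ with the following property. Suppose $(U,V)$ has that law, $\mathcal A_1=\sigma(U)$ and $\mathcal B_1=\sigma(V)$. Then $\tau_1=t$, and for every pair $(\mathcal A_2,\mathcal B_2)$ independent of $(\mathcal A_1,\mathcal B_1)$,*
$$\tau_*=t\quad\text{if and only if}\quad\rho_2\le t.\tag{1.8}$$

Thus for *every* given second pair, $\rho_2$ is the least $\theta\ge0$ such that $\tau_*\le\max\{\tau_1,\theta\}$ holds for all first pairs independent of it. Indeed, if $\theta<\rho_2$, apply Theorem 6 with $t\in(\theta,\rho_2)$.

Now suppose that only the numbers $\tau_k$ are controlled. For $n\in\{1,2,\dots,\infty\}$ and $t\in(0,1)$, let $M_n(t)$ be the supremum of $\tau_*$ over all families of $n$ independent pairs with $\tau_k\le t$ for every $k$. Theorems 2 and 3 give $M_n(t)\le\Lambda(t)$. Theorem 5(II) removes the logarithm when $n=2$.

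The exact behavior as $t\to0$ can be found for each $n$. Let $T_1,T_2,\dots$ be independent random variables with density $\frac12(1+x^2)^{-3/2}$ on $\mathbf R$, and put
$$c_n:=n^{-1}\bigl(E|T_1+\dots+T_n|\bigr)^2.\tag{1.9}$$

**Theorem 7.** (I) *For each positive integer $n$,*
$$M_n(t)\le c_nt+\Lambda(t)^2\ \text{ for all }t\in(0,1),\qquad\text{and}\qquad\lim_{t\to0+}\frac{M_n(t)}t=c_n.\tag{1.10}$$
*Moreover, $c_2=\pi^2/8$.*

(II) *For countably many pairs,*
$$\lim_{t\to0+}\frac{M_\infty(t)}{t\log(1/t)}=\frac2\pi.\tag{1.11}$$

Theorem 7 is proved in Section 4. Together with Theorem 5, it shows that the least constant $C$ such that $\tau_*\le C\max\{\tau_1,\tau_2\}$ for any two independent pairs lies between $\pi^2/8=1.233\ldots$ and $\coth 1$. Its exact value is not determined here.

Bradley [3, Corollary 5] used Theorem 4 to modify Peyre's example so that the supremum defining $\tau$ is attained. He remarked that apparently no example was known in which (1.4) is also an equality. Section 5 provides one.

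**Theorem 8.** *For each $t\in(0,1)$ there exist $\sigma$-fields $\mathcal A,\mathcal B$ and events $A\in\mathcal A$, $B\in\mathcal B$ such that*
$$\tau(\mathcal A,\mathcal B)=\operatorname{Corr}(I_A,I_B)=t\quad\text{and}\quad\rho(\mathcal A,\mathcal B)=t(1-\log t).$$

## 2. Proof of Theorem 5

The proof of part (I) is short. It follows the conditioning proof of Theorem 3, for which see [1, Appendix A] or [5, Section 2.3]. The same decomposition of the covariance occurs in [3, eq. (2.9)]. There its second part is bounded term by term, which leads to $\psi_2$. Here that part is kept intact as a covariance.

Part (II) needs a further inequality. For a bounded random variable $f$, define
$$N(f):=\int_{-\infty}^\infty\phi\bigl(P(f>u)\bigr)\,du.$$
Suppose $f$ and $g$ are bounded and measurable with respect to $\mathcal A$ and $\mathcal B$ respectively. Hoeffding's covariance identity gives the standard estimate
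$$\operatorname{Cov}(f,g)=\iint\operatorname{Cov}\bigl(I(f>u),I(g>v)\bigr)\,du\,dv\le\tau(\mathcal A,\mathcal B)\,N(f)N(g).\tag{2.1}$$

**Lemma 9.** *Suppose $0\le f\le1$, $Ef=a$ and $x>0$. Then*
$$N(f)^2+x\,\|\phi(f)\|^2\le(x\coth x)\,\phi(a)^2.\tag{2.2}$$

**Proof of Lemma 9.** We first show that for all $\beta\ge0$ and $\lambda\in\mathbf R$,
$$\int_{\lambda-1}^{\lambda+1}(\beta^2+z^2)^{1/2}\,dz\le\Theta(x),\quad\text{where }\ \Theta(x):=\coth x+\lambda^2\tanh x+\beta^2x.\tag{2.3}$$
By continuity, assume $\beta>0$. Put $r_\pm:=[\beta^2+(\lambda\pm1)^2]^{1/2}$ and $c:=(r_++r_-)/2$. Then $c>\max\{1,|\lambda|\}$. Since $r_+^2-r_-^2=4\lambda$, one has $r_\pm=c\pm\lambda/c$, and hence
$$\lambda\pm1+r_\pm=(c\pm1)(1+\lambda/c).$$
Define $y>0$ by $\coth y=c$. The integral in (2.3) equals
$$\frac{(\lambda+1)r_+-(\lambda-1)r_-}2+\frac{\beta^2}2\log\frac{\lambda+1+r_+}{\lambda-1+r_-}=c+\frac{\lambda^2}c+\frac{\beta^2}2\log\frac{c+1}{c-1}=\Theta(y).$$

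Computing $r_+^2+r_-^2$ in two ways gives $\beta^2=(c^2-1)(1-\lambda^2/c^2)$. Equivalently, $\beta^2\sinh^2y+\lambda^2\tanh^2y=1$. Therefore the increasing function
$$\Theta'(x)\sinh^2x=\beta^2\sinh^2x+\lambda^2\tanh^2x-1$$
vanishes at $x=y$. So $\Theta$ has its minimum at $y$, and (2.3) follows.

Now let $F(u):=P(f>u)$. The vector $(2\phi(F(u)),\,2F(u)-1)$ has length $1$, so
$$2\beta\,\phi(F(u))+(\lambda+1-2u)(2F(u)-1)\le\bigl[\beta^2+(\lambda+1-2u)^2\bigr]^{1/2}.$$
Integrate over $u\in[0,1]$, using
$$\int_0^1F(u)\,du=a\quad\text{and}\quad\int_0^1(1-2u)F(u)\,du=E(f-f^2)=\|\phi(f)\|^2.$$
After multiplication by $2$, (2.3) gives
$$4\beta N(f)+2\lambda(2a-1)+4\|\phi(f)\|^2\le\coth x+\lambda^2\tanh x+\beta^2x.$$
With $\beta=2N(f)/x$ and $\lambda=(2a-1)\coth x$, this becomes
$$4N(f)^2/x+4\|\phi(f)\|^2\le[1-(2a-1)^2]\coth x,$$
which is (2.2). ∎

**Proof of Theorem 5.**

**Step 1.** The following reduction applies to any finite or countable family of independent pairs. Consider the events that lie in a join of finitely many finite sub-$\sigma$-fields of the $\mathcal A_k$. They form a field that generates $\bigvee_k\mathcal A_k$. Hence every event of $\bigvee_k\mathcal A_k$ can be approximated by them, with symmetric difference of arbitrarily small probability. The same holds for the $\mathcal B_k$.

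Passing to sub-$\sigma$-fields increases neither $\tau_k$ nor $\rho_k$. So in proving upper bounds for $\tau_*$, we may assume that there are finitely many pairs, and that
$$\mathcal A_k=\sigma(X_k),\qquad\mathcal B_k=\sigma(Y_k),$$
where the vectors $(X_k,Y_k)$ are independent and take finitely many values. Replacing $A$ by its complement changes the sign of $\operatorname{Cov}(I_A,I_B)$, so it is enough to bound this covariance from above.

**Step 2.** Let $A\in\sigma(X_1,X_2)$ and $B\in\sigma(Y_1,Y_2)$ have probabilities $a$ and $b$. Put $f:=P(A\mid X_2)$ and $g:=P(B\mid Y_2)$.

Given $(X_2,Y_2)$, the law of $(X_1,Y_1)$ is unchanged. The events $A$ and $B$ are then determined by $X_1$ and $Y_1$ respectively, and have conditional probabilities $f$ and $g$. Thus
$$P(A\cap B\mid X_2,Y_2)\le fg+\tau_1\,\phi(f)\phi(g).$$
Taking expectations and using the Cauchy–Schwarz inequality, we obtain
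$$\operatorname{Cov}(I_A,I_B)\le\tau_1\|\phi(f)\|\,\|\phi(g)\|+\operatorname{Cov}(f,g).\tag{2.4}$$

**Step 3.** One has $\operatorname{Cov}(f,g)\le\rho_2\|f-a\|\,\|g-b\|$. Also,
$$\|\phi(f)\|^2+\|f-a\|^2=\phi(a)^2,\qquad\|\phi(g)\|^2+\|g-b\|^2=\phi(b)^2.$$
By the Cauchy–Schwarz inequality in $\mathbf R^2$, the right side of (2.4) is at most $\max\{\tau_1,\rho_2\}\,\phi(a)\phi(b)$. This proves (I).

**Step 4.** Under the hypothesis of (II), (2.4) and (2.1) give
$$\begin{aligned}\operatorname{Cov}(I_A,I_B)&\le s\|\phi(f)\|\,\|\phi(g)\|+tN(f)N(g)\\&\le\bigl[s\|\phi(f)\|^2+tN(f)^2\bigr]^{1/2}\bigl[s\|\phi(g)\|^2+tN(g)^2\bigr]^{1/2}.\end{aligned}$$
By Lemma 9 with $x=s/t$, this is at most $s\coth(s/t)\,\phi(a)\phi(b)$. This proves (II). ∎

## 3. Proof of Theorem 6

We construct a pair in which the supremum (1.2) is attained simultaneously for all values of $P(A)$ and $P(B)$ near $1/2$.

**Step 1.** Put $\alpha:=t/(1+t)$. Then $\alpha<1/2$ and $\phi(\alpha)=\alpha t^{-1/2}$. Define
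$$h_t(u):=\begin{cases}t^{-1/2},&0<u<\alpha,\\ \phi'(u),&\alpha\le u\le1-\alpha,\\ -t^{-1/2},&1-\alpha<u<1,\end{cases}\qquad H(p):=\int_0^ph_t(u)\,du.\tag{3.1}$$
The graph of $H$ is the graph of the concave function $\phi$ with its two end arcs replaced by chords. Hence $H$ is concave, $0\le H\le\phi$, $H(1-p)=H(p)$, and $H=\phi$ on $[\alpha,1-\alpha]$.

In particular, $h_t$ is nonincreasing, $|h_t|\le t^{-1/2}$, and $\int_0^1h_t=0$. Therefore
$$1+t\,h_t(u)h_t(v),\qquad(u,v)\in(0,1)^2,\tag{3.2}$$
is a probability density with uniform marginals. Let $(U,V)$ have this density.

For Borel sets $C,D\subset(0,1)$,
$$\operatorname{Cov}\bigl(I(U\in C),I(V\in D)\bigr)=t\int_Ch_t\int_Dh_t.$$
If $C$ has Lebesgue measure $p$, the monotonicity of $h_t$ gives $|\int_Ch_t|\le H(p)\le\phi(p)$. So $\tau_1\le t$. Moreover,
$$P(U\le p,\ V\le q)=pq+t\,\phi(p)\phi(q)\quad\text{for all }p,q\in[\alpha,1-\alpha].\tag{3.3}$$
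Hence $\tau_1=t$.

**Step 2.** If $\rho_2\le t$, then Theorem 5(I) gives $t=\tau_1\le\tau_*\le t$.

Suppose instead that $\rho_2>t$. By truncation and normalization, there are bounded random variables $\xi\in L^2(\mathcal A_2)$ and $\zeta\in L^2(\mathcal B_2)$, each with mean $0$ and variance $1$, such that $r:=E\xi\zeta>t$. For small $\varepsilon>0$, the variables $(1+\varepsilon\xi)/2$ and $(1+\varepsilon\zeta)/2$ take their values in $[\alpha,1-\alpha]$. Define
$$A:=\{U\le(1+\varepsilon\xi)/2\}\in\mathcal A_1\vee\mathcal A_2,\qquad B:=\{V\le(1+\varepsilon\zeta)/2\}\in\mathcal B_1\vee\mathcal B_2.$$
Both events have probability $1/2$. Conditioning on $(\xi,\zeta)$ and using (3.3), we find
$$\operatorname{Corr}(I_A,I_B)=\varepsilon^2r+t\,E\sqrt{(1-\varepsilon^2\xi^2)(1-\varepsilon^2\zeta^2)}=t+\varepsilon^2(r-t)+O(\varepsilon^4).$$
This exceeds $t$ for small $\varepsilon$, so $\tau_*>t$. ∎

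## 4. Proof of Theorem 7

Each of the two upper bounds rests on a lemma. For the first lemma, let $T$ have density $\frac12(1+x^2)^{-3/2}$. This is a rescaled Student law with two degrees of freedom. Direct calculation shows that $T$ has the same law as each of the following:

- $\phi'(U)$, with $U$ uniform on $(0,1)$;
- $G/\sqrt W$, with $G$ standard normal and $W$ an independent exponential variable of mean $2$.

It also shows that
$$E|T-\ell|=(1+\ell^2)^{1/2}\quad\text{for all }\ell\in\mathbf R.\tag{4.1}$$
Consequently $E|T_1+T_2|=\frac12\int_{\mathbf R}(1+x^2)^{-1}dx=\pi/2$, and so $c_2=\pi^2/8$.

**Lemma 10.** *Suppose $\sum_{k=1}^n\gamma_k^2=1$ and $S=\sum_{k=1}^n\gamma_kT_k$. Then for every event $A$,*
$$E[SI_A]\le c_n^{1/2}\,\phi(P(A)).$$

**Proof of Lemma 10.** Let $W_1,\dots,W_n$ be independent copies of $W$, independent of $G$. Then $S$ has the law of $RG$, where
$$R:=\Bigl(\sum_k\gamma_k^2/W_k\Bigr)^{1/2}.$$
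The number $ER$ is a concave symmetric function of $(\gamma_1^2,\dots,\gamma_n^2)$, so it is greatest for equal weights. (This is the moment comparison for Gaussian mixtures in [8, Theorem 3].) Thus $m:=E|S|\le c_n^{1/2}$. Put $R':=m/\sqrt{W_1}$. Since $E|T|=1$, we have $ER'=ER$.

The weighted harmonic mean $Q(w):=(\sum_k\gamma_k^2/w_k)^{-1}$ is concave on $(0,\infty)^n$. Hence $I(Q(w)>q)\exp(-\sum_kw_k/2)$ is a log-concave function of $(w,q)$. Prékopa's theorem [13] states that marginals of log-concave functions are log-concave. It follows that $\log P(R^{-2}>q)$ is concave in $q\ge0$. It vanishes at $q=0$, so its quotient by $q$ is nonincreasing.

Thus $r^2\log P(R<r)$ is nondecreasing in $r>0$, whereas $r^2\log P(R'<r)$ is constant. The function
$$D(r):=P(R<r)-P(R'<r)$$
can therefore change sign only from negative to positive. Also, $\int_0^\infty D=ER'-ER=0$. So for some $r_0\in(0,\infty)$, one has $D\le0$ a.e. on $(0,r_0)$ and $D\ge0$ a.e. on $(r_0,\infty)$.

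As in the cut criterion of Karlin and Novikoff [9], every convex Lipschitz function $\Psi$, with right derivative $\Psi'$, now satisfies
$$E\Psi(R')-E\Psi(R)=\int_0^\infty[\Psi'(r)-\Psi'(r_0)]\,D(r)\,dr\ge0.$$
Take $\Psi(r)=E|rG-\ell|$. By (4.1), this gives $E|S-\ell|\le(m^2+\ell^2)^{1/2}$ for all $\ell$.

Finally, let $a=P(A)$. Since $ES=0$,
$$2E[SI_A]=E[(S-\ell)(2I_A-1)]+\ell(2a-1)\le(m^2+\ell^2)^{1/2}+\ell(2a-1).$$
The infimum of the right side over $\ell$ is $2m\phi(a)$. ∎

The second lemma is a variant of the "$2/\pi$ theorem" of Khot, Kindler, Mossel and O'Donnell [10]. It allows arbitrary independent variables and is uniform in the probability of the event. For $\eta>0$, write $f^{(\eta)}:=\max\{-\eta,\min\{f,\eta\}\}$.

**Lemma 11.** *For each $\varepsilon>0$ there is an $\eta\in(0,1)$ with the following property. Suppose $n\ge1$, $X_1,\dots,X_n$ are independent, $A$ is an event of probability $a$, and $f_k:=P(A\mid X_k)-a$. Then*
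$$\sum_{k=1}^n\operatorname{Var}f_k^{(\eta)}\le(2/\pi+\varepsilon)\,\phi(a)^2.\tag{4.2}$$

**Proof of Lemma 11.** Passing to the complement if necessary, assume $0<a\le1/2$. Put
$$S:=\sum_k\bigl(f_k^{(\eta)}-Ef_k^{(\eta)}\bigr),\qquad w:=ES^2.$$
Then $w$ is the left side of (4.2). Both $f_k^{(\eta)}$ and $f_k-f_k^{(\eta)}$ are nondecreasing functions of $f_k$, so their covariance is nonnegative. Hence
$$E[SI_A]=\sum_k\operatorname{Cov}(f_k^{(\eta)},f_k)\ge w.\tag{4.3}$$

Suppose the lemma fails for some $\varepsilon$. Then there is a sequence of examples in which $\eta\to0$ and
$$w>(2/\pi+\varepsilon)\,\phi(a)^2\ge a/\pi.\tag{4.4}$$
The summands of $S$ are independent, centered and bounded by $2\eta$. So $ES^4\le3w^2+4\eta^2w$. By (4.3) and Hölder's inequality, $w^4\le a^3ES^4$. Therefore
$$\pi^{-3}\le(w/a)^3\le3w+4\eta^2.$$
Also, $w\le a$ by (4.3) and the Cauchy–Schwarz inequality. So $w$ and $a$ stay bounded away from $0$.

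Pass to a subsequence along which $a\to a_0\in(0,1/2]$. By Lindeberg's theorem, $S/\sqrt w$ converges in law to $G$. These variables have second moment $1$, so they are uniformly integrable. Choose $z\ge0$ with $P(G>z)=a_0$. By (4.3),
$$\sqrt w\le E(S/\sqrt w-z)^++za\ \longrightarrow\ E(G-z)^++za_0=(2\pi)^{-1/2}e^{-z^2/2}.$$
The square $[-z,z]^2$ lies in the centered disk of radius $z\sqrt2$. Comparing their standard Gaussian measures gives $(1-2a_0)^2\le1-e^{-z^2}$, that is, $e^{-z^2}\le4\phi(a_0)^2$. Hence $\limsup w\le(2/\pi)\phi(a_0)^2$, contrary to (4.4). ∎

**Proof of Theorem 7.**

**Step 1.** For the upper bounds, make the reduction in Step 1 of Section 2, with $\tau_k\le t$ for $k=1,\dots,n$. By Theorem 2, $\rho_k\le\Lambda(t)\le 1$. Let $A\in\sigma(X_1,\dots,X_n)$ and $B\in\sigma(Y_1,\dots,Y_n)$ have probabilities $a$ and $b$. Put
$$f_k:=P(A\mid X_k)-a,\qquad g_k:=P(B\mid Y_k)-b.$$
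We separate the terms of first order from the rest. (A related splitting, by singular functions, is used in [7].) Write the orthogonal Hoeffding decompositions
$$I_A-a=\sum_J\xi_J,\qquad I_B-b=\sum_J\zeta_J,$$
where $J$ runs over the nonempty subsets of $\{1,\dots,n\}$. Here $\xi_J$ is a function of $(X_k)_{k\in J}$ with mean zero in each variable separately, and $\xi_{\{k\}}=f_k$. The corresponding statements hold for $\zeta_J$, $Y_k$ and $g_k$. By orthogonality,
$$\sum_k\|f_k\|^2\le\sum_J\|\xi_J\|^2=\phi(a)^2,\qquad\sum_k\|g_k\|^2\le\sum_J\|\zeta_J\|^2=\phi(b)^2.\tag{4.5}$$

If $J\ne J'$, then $E\xi_J\zeta_{J'}=0$. To see this, integrate first over $(X_k,Y_k)$ for some $k\in J\triangle J'$.

The operator $E(\,\cdot\mid Y_k)$, acting on mean-zero functions of $X_k$, has norm $\rho_k$. The norm of a tensor product of Hilbert space operators is the product of their norms. Hence
$$|E\xi_J\zeta_J|\le\|\xi_J\|\,\|\zeta_J\|\prod_{k\in J}\rho_k.$$
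Summing over the sets $J$ with at least two elements, we obtain
$$\operatorname{Cov}(I_A,I_B)\le\sum_{k=1}^n\operatorname{Cov}(f_k,g_k)+\Lambda(t)^2\phi(a)\phi(b).\tag{4.6}$$

**Step 2** (the upper bound in (I)). By the randomized quantile transform, choose a uniform variable $U_k$ on $(0,1)$ such that $f_k$ is a nonincreasing function of $U_k$. Here $U_k$ is built from $X_k$ and an auxiliary variable. The auxiliary variables are independent of each other and of everything else.

The variables $T_k:=\phi'(U_k)$ are then independent, with the law used in (1.9). For every $u$,
$$E[T_kI(f_k>u)]=\int_0^{P(f_k>u)}\phi'(v)\,dv=\phi(P(f_k>u)).$$
Now $f_k=-1+\int_{-1}^1I(f_k>u)\,du$, $ET_k=0$, and $P(A\mid X_k,U_k)=a+f_k$. Therefore
$$E[T_kI_A]=E[T_kf_k]=N(f_k).$$
By Lemma 10, $\sum_k\gamma_kN(f_k)\le c_n^{1/2}\phi(a)$ for every unit vector $(\gamma_k)$. Thus
$$\sum_kN(f_k)^2\le c_n\phi(a)^2,\quad\text{and likewise}\quad\sum_kN(g_k)^2\le c_n\phi(b)^2.$$
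By (2.1) and the Cauchy–Schwarz inequality, the sum in (4.6) is at most $c_nt\,\phi(a)\phi(b)$. This proves the inequality in (1.10).

**Step 3** (the limit in (I)). Since $\Lambda(t)^2=o(t)$, only a lower bound is needed. Let $(U_k,V_k)$, $1\le k\le n$, be independent vectors with density (3.2). Put
$$A:=\Bigl\{\sum_k\phi'(U_k)>0\Bigr\},\qquad B:=\Bigl\{\sum_k\phi'(V_k)>0\Bigr\}.$$
Both events have probability $1/2$. Expanding the product of the densities gives
$$\operatorname{Corr}(I_A,I_B)=4\sum_{J\ne\emptyset}t^{|J|}\Bigl(E\Bigl[I_A\prod_{k\in J}h_t(U_k)\Bigr]\Bigr)^2\ge4nt\,\bigl(E[I_Ah_t(U_1)]\bigr)^2.$$
By (3.1), $\int_0^1|h_t-\phi'|\le4\phi(t/(1+t))$, which tends to $0$ with $t$. The law of $(U_1,\dots,U_n)$ does not depend on $t$. So, by symmetry,
$$E[I_Ah_t(U_1)]\ \longrightarrow\ E[I_A\phi'(U_1)]=\frac{E|T_1+\dots+T_n|}{2n}=\frac12\Bigl(\frac{c_n}n\Bigr)^{1/2}.$$
Thus $\liminf_{t\to0+}M_n(t)/t\ge c_n$, and (I) is proved.

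**Step 4** (the upper bound in (II)). Return to the setting of Step 1, with $n$ arbitrary. Fix $\varepsilon>0$ and take $\eta$ from Lemma 11. Write
$$\operatorname{Cov}(f_k,g_k)=\operatorname{Cov}(f_k^{(\eta)},g_k^{(\eta)})+\operatorname{Cov}(f_k-f_k^{(\eta)},\,g_k)+\operatorname{Cov}(f_k^{(\eta)},\,g_k-g_k^{(\eta)}).\tag{4.7}$$
By Lemma 11 and the bound $\rho_k\le\Lambda(t)$, the first terms on the right sum over $k$ to at most $(2/\pi+\varepsilon)\Lambda(t)\phi(a)\phi(b)$.

For the second term, use the identity
$$f_k-f_k^{(\eta)}=\int_\eta^1\bigl[I(f_k>u)-I(f_k<-u)\bigr]\,du.$$
Apply Theorem 1 to each of these indicator functions, and then the Cauchy–Schwarz inequality to the integral. Since $\int_0^12uP(|f_k|>u)\,du=\|f_k\|^2$, this yields
$$\begin{aligned}\bigl|\operatorname{Cov}(f_k-f_k^{(\eta)},g_k)\bigr|&\le\Lambda_0(t)\,\|g_k\|\int_\eta^1\bigl[2P(|f_k|>u)\bigr]^{1/2}du\\&\le\Lambda_0(t)\,[\log(1/\eta)]^{1/2}\,\|f_k\|\,\|g_k\|.\end{aligned}$$
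The third term in (4.7) obeys the same bound, because $\|f_k^{(\eta)}\|\le\|f_k\|$.

None of these constants depends on $n$. By (4.5) and (4.6),
$$M_\infty(t)\le(2/\pi+\varepsilon)\Lambda(t)+2[\log(1/\eta)]^{1/2}\Lambda_0(t)+\Lambda(t)^2.$$
The last two terms are $o(\Lambda(t))$ as $t\to0$. Since $\varepsilon$ is arbitrary, $\limsup_{t\to0+}M_\infty(t)/\Lambda(t)\le2/\pi$.

**Step 5** (the lower bound in (II)). This is the central limit argument used in [14] and [3, Section 4]. By Theorem 2(II), there is a pair with $\tau\le t$ that carries standardized variables $\xi,\zeta$ whose correlation $r$ is arbitrarily close to $\Lambda(t)$.

Take independent copies $(\xi_k,\zeta_k)$, $k\ge1$, and consider the events $\{\xi_1+\dots+\xi_n>0\}$ and $\{\zeta_1+\dots+\zeta_n>0\}$. By the bivariate central limit theorem and the formula for normal quadrant probabilities, the correlation of their indicator functions tends to $(2/\pi)\arcsin r$. Hence
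$$M_\infty(t)\ge(2/\pi)\arcsin\Lambda(t)\ge(2/\pi)\Lambda(t).$$
As $\Lambda(t)\sim t\log(1/t)$, this completes the proof of (II). ∎

## 5. Proof of Theorem 8

The construction builds on Peyre's example [11, Chapter 2], [12, Section 4]. The scale-invariant measure and its bound in Step 1 come from there, as do the use of its part near the origin and the choice of test functions in Step 4. The additional point is Step 3. Once the rest of each marginal space is collapsed to one atom, a fixed cutoff gives $\tau\le t$ with no error term.

**Step 1.** Let $R$ be a random variable with distribution function
$$K(z):=\begin{cases}0,&z<t^2,\\ (t/2)\sqrt z,&t^2\le z<t^{-2},\\ 1,&z\ge t^{-2}.\end{cases}$$
Its law has mass $t^2/2$ at $t^2$, mass $1/2$ at $t^{-2}$, and density $(t/4)z^{-1/2}$ in between. Hence
$$ER^{-1/2}=\frac t2+\frac t2+\frac t4\log(t^{-4})=\Lambda(t).\tag{5.1}$$
Define a measure on $(0,\infty)^2$ by $\mu(\Gamma):=\int_0^\infty P((x,xR)\in\Gamma)\,dx$. Then
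$$\mu\bigl((0,p]\times(0,q]\bigr)=\int_0^pK(q/x)\,dx=\min\{p,\ q,\ t\sqrt{pq}\}.$$
So $\mu$ is symmetric, and both of its marginals are Lebesgue measure.

Suppose $C,D$ are Borel sets of finite positive Lebesgue measures $a,b$, and suppose $z:=b/a$ lies in $(t^2,t^{-2})$. Every point $(x,y)$ satisfies $y\le zx$ or $x\le y/z$. By the definition and symmetry of $\mu$,
$$\mu(C\times D)\le aK(z)+bK(1/z)=t\sqrt{ab}.\tag{5.2}$$

**Step 2.** Put $\delta:=t(1-t)$. Then
$$\delta\le1/4,\qquad\delta/(1-\delta)\le t,\qquad1-\delta\ge t^2.\tag{5.3}$$
The restriction of $\mu$ to $\{(x,y):\min(x,y)\le\delta\}$ has total mass at most $2\delta<1$. Complete it to a probability measure by adding an atom at $(1,1)$. Take a random vector with that law, replace each coordinate that exceeds $\delta$ by $1$, and call the result $(X,Y)$.

The laws of $X$ and $Y$ agree with Lebesgue measure on $(0,\delta]$, and have their remaining mass at $1$. The law of $(X,Y)$ agrees with $\mu$ on $(0,\delta]^2$.

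**Step 3.** We show that $\tau(\sigma(X),\sigma(Y))\le t$. Taking complements does not change $|\operatorname{Corr}(I_A,I_B)|$. So it suffices to consider $A=\{X\in C\}$ and $B=\{Y\in D\}$ with $C,D\subset(0,\delta]$. By symmetry, assume their probabilities satisfy $0<a\le b\le\delta$. Put
$$\kappa:=\operatorname{Cov}(I_A,I_B)=\mu(C\times D)-ab.$$
By (5.3),
$$\frac{-\kappa}{\phi(a)\phi(b)}\le\frac{ab}{\phi(a)\phi(b)}\le\frac\delta{1-\delta}\le t.$$

For the upper bound, first suppose $a\le t^2b$. Then $\kappa\le a(1-b)$, and so
$$\frac\kappa{\phi(a)\phi(b)}\le\Bigl[\frac{a(1-b)}{b(1-a)}\Bigr]^{1/2}\le(a/b)^{1/2}\le t.$$

Now suppose $t^2b<a\le b$. Then $a+b\le(t+t^{-1})\sqrt{ab}$. The number $w:=[(1-a)(1-b)]^{1/2}$ is at least $t^2$ by (5.3). Therefore
$$1-w=\frac{1-w^2}{1+w}\le\frac{a+b}{1+t^2}\le\frac{\sqrt{ab}}t.$$
Together with (5.2), this gives
$$\kappa\le t\sqrt{ab}\,\Bigl(1-\frac{\sqrt{ab}}t\Bigr)\le t\sqrt{ab}\;w=t\,\phi(a)\phi(b).$$

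**Step 4.** For $0<\varepsilon<\delta$, put $f(x):=x^{-1/2}I(\varepsilon\le x\le\delta)$ and $\ell:=\log(\delta/\varepsilon)$. The variables $f(X)$ and $f(Y)$ have second moment $\ell$, and their common mean lies in $[0,2\sqrt\delta]$. By the definition of $\mu$,
$$E[f(X)f(Y)]=E\bigl[R^{-1/2}(\ell-|\log R|)^+\bigr].$$
Let $\varepsilon\to0$. Since $\log R$ is bounded, (5.1) gives $\operatorname{Corr}(f(X),f(Y))\to\Lambda(t)$. Thus $\rho(\sigma(X),\sigma(Y))\ge\Lambda(t)$.

**Step 5.** We finish with the device of [3, Corollary 5]. Let $(X_0,Y_0)$ be independent of $(X,Y)$, with $\{-1,1\}$-valued coordinates of mean $0$ and correlation $t$. Then $\rho(\sigma(X_0),\sigma(Y_0))=t$. Put $\mathcal A:=\sigma(X,X_0)$ and $\mathcal B:=\sigma(Y,Y_0)$.

By Step 3 and Theorem 5(I), $\tau(\mathcal A,\mathcal B)\le t$. The events $A=\{X_0=1\}$ and $B=\{Y_0=1\}$ satisfy $\operatorname{Corr}(I_A,I_B)=t$. Finally, Step 4 and (1.4) give $\rho(\mathcal A,\mathcal B)=\Lambda(t)$. ∎
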